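\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tr}{\triangle}
\newcommand{\sq}{\square}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{proposition}[theorem]{Proposition}
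\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sharp homogenization rates for infinite server queues]{Sharp quenched homogenization rates for infinite server queues in a fast random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an infinite server queue with a bounded arrival rate $\la(s)\psi(Z_{s/\ep})$ driven by a fast random environment $Z$. The service law is an arbitrary measurable function of the arrival epoch. Liu, Honnappa, Tindel and Yip showed, for regular data, that the quenched law of the queue converges weakly to that of an $M_t/G_t/\infty$ queue. We find the speed of this convergence in the Wasserstein distance $W_\ep$ on Skorokhod space. If the linear statistics of $\psi(Z)$ obey a variance bound of white noise type, then $\E W_\ep=O(\sqrt{\ep\log(1/\ep)})$ uniformly in the service laws. This uniform rate is optimal already for Ornstein--Uhlenbeck and finite Markov environments. If the statistics are subgaussian and asymptotically normal, then for every choice of service laws $W_\ep/\sqrt\ep$ either diverges in probability or converges in law to a Gaussian supremum. Convergence holds for uniformly bounded service densities, and for H\"older dependence on the arrival epoch. For Lipschitz dependence, $\la$ of bounded variation and an environment obeying Strassen's law, we obtain the exact almost sure rate and its constant.
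\end{abstract}

\maketitle

\section{Introduction}

The demand faced by a service system usually varies on several time scales. A slow and predictable component reflects the hour of the day, and a fast random component is superimposed on it. It is common to average out the fast component and to work with a time-varying Poisson model. An operator who does so sees only one realization of the environment, and needs to know how large an error the averaging causes for that realization.

This paper studies the question for an infinite server queue. Given an environment $Z$, customers arrive according to a Poisson process with bounded intensity $\la(s)\psi(Z_{s/\ep})$. A customer arriving at time $s$ has a service time with law $\nu(s,\cdot)$. Let $N^\ep(t)$ be the number of customers present at time $t$. Let $N$ be the same process when $\psi(Z_{s/\ep})$ is replaced by its long run average $\bar\psi$. The main theorem of Liu, Honnappa, Tindel and Yip \cite[Theorem 4.6]{LHTY} states that, for almost every environment, $N^\ep$ converges in law to $N$ in the Skorokhod space $D_T$. It assumes a polynomial rate of ergodicity, continuous data, and service laws that have polynomially bounded tails and are Lipschitz in $s$. It gives no rate.

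Our object is the Wasserstein distance for the Skorokhod metric,
\[
W_\ep=\sup\big\{|\E_ZF(N^\ep)-\E F(N)| : F \text{ is $1$-Lipschitz on } D_T\big\},
\]
where $\E_Z$ is the quenched expectation. Thus $W_\ep$ is a function of the environment. We first show that $W_\ep\to0$ almost surely for all measurable $\la$ and $\nu$, as soon as the time averages of $\psi(Z)$ converge to $\bar\psi$ (Theorem~\ref{thm:conv}). This contains the theorem of \cite{LHTY}. Our three main results describe the size of $W_\ep$.

The first one, Theorem~\ref{thm:rate}, assumes a variance bound on the environment that holds under integrable correlations. It states that
\begin{equation}\label{eq:i1}
\E W_\ep\le C\sqrt{\ep\log(1/\ep)}\qquad\text{for every service kernel }\nu,
\end{equation}
with $C$ independent of $\nu$. The logarithm may be unexpected, since the mean of each $N^\ep(t)$ fluctuates only at order $\sqrt\ep$. It is nevertheless necessary. In a stationary subgaussian environment with integrable correlations and positive asymptotic variance, no smaller order is valid for all kernels, even if the constant may depend on the kernel.

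The second one, Theorem~\ref{thm:law}, concerns subgaussian environments that satisfy a central limit theorem with variance $\sigma^2>0$. For every kernel we prove that
\begin{equation}\label{eq:i2}
\frac{W_\ep}{\sqrt\ep}\xrightarrow{(\dd)}\sigma S\quad\text{in }[0,\infty],
\qquad S=\sup_{h\in\cH}\int_0^Th(s)\,\dd B_s .
\end{equation}
Here $B$ is a Brownian motion. The functions $h\in\cH$ give the mean response of Lipschitz functionals of $N$ to an extra arrival at time $s$. We also give an integral test for the finiteness of $S$, in which only the gap between $L^1$ and weak $L^1$ separates sufficiency from necessity. The test shows that $S<\infty$ for all the kernels of \cite{LHTY}, and for much rougher ones.

The third one, Theorem~\ref{thm:lil}, assumes that $\la$ has bounded variation and that the service laws are Lipschitz in $s$. Ergodicity with rate $\kappa\le1$, as assumed in \cite{LHTY}, then gives $W_\ep=O(\ep^\kappa)$ almost surely. If the environment obeys Strassen's law, then
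\begin{equation}\label{eq:i3}
\limsup_{\ep\to0}\frac{W_\ep}{\sqrt{2\ep\log\log(1/\ep)}}=\sigma\sup_{h\in\cH}\|h\|_{L^2[0,T]}\qquad\text{almost surely.}
\end{equation}

The proofs rest on a deterministic estimate, Proposition~\ref{prop:transfer}. Up to constants and an averaged discrepancy term, the distance between the laws of two infinite server queues is a transport distance between their mean measures in the plane of arrival epochs and service times. The discrepancy term accounts for the discontinuities of the Skorokhod metric that occur when two jumps meet. The logarithm in \eqref{eq:i1} is therefore the one found by Ajtai, Koml\'os and Tusn\'ady \cite{AKT} for planar matchings. We bound the transport distance from both sides by a Cauchy transform.

Apart from \cite{LHTY}, the closest work is that of Zheng, Honnappa and Glynn \cite{ZHG}. They prove weak convergence of rapidly modulated arrivals under a law of large numbers alone, which anticipates the hypothesis of Theorem~\ref{thm:conv}. For geometrically ergodic environments and identically distributed service times with a density, they also compute the correction of order $\ep$ to the annealed law of the queue at one fixed time. Our results concern the quenched law of the whole path. The sequel \cite{LHTY2} to \cite{LHTY} proves quenched and annealed functional central limit theorems when the arrival rate is also sent to infinity. Annealed results in such regimes appear in \cite{ABMTT,HvLM}. These are Gaussian approximations of a large queue, and they do not estimate $W_\ep$. Upper bounds on transport distances between point processes are given in \cite{DJS}, in terms of time changes or of the $L^1$ distance between intensities. The latter distance does not in general tend to zero here.

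Several of our tools come from elsewhere. The derivative formula for Poisson expectations is that of \cite{MZ,Last}. Smoothing a measure and then solving a divergence equation is the approach to matching of \cite{AST}, and Bobkov and Ledoux \cite{BL} showed that second moments suffice for the upper bound. The limit \eqref{eq:i2} and its integral test are analogues of the theorem of del Barrio, Gin\'e and Matr\'an \cite{dBGM} on empirical measures on the line. To obtain \eqref{eq:i2} for every kernel we use Talagrand's comparison theorem \cite{Tal} and a theorem of C\'uth, Doucha and Wojtaszczyk \cite{CDW} on Lipschitz-free spaces.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:mean} contains the deterministic estimates on the mean measure, and Section~\ref{sec:hom} states and proves the main theorems. Section~\ref{sec:gen} gives two extensions and some open questions.

\section{Notation and Queueing Model}\label{sec:model}

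We fix a horizon $T>0$ and a bound $K>0$. We write $L^2=L^2[0,T]$ and $\langle q,g\rangle=\int_0^Tqg$. The Lebesgue measure of a planar set $A$ is $|A|$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$, $T$ and the constants in the hypotheses in force.

\subsection{The random environment}

Let $Z$ be a jointly measurable $\R^d$-valued process, let $\psi:\R^d\to[0,K]$ be Borel, and let $\bar\psi\in(0,K)$ be a constant. Put $\xi_u=\psi(Z_u)-\bar\psi$ and, for $s,t\in[0,T]$,
\[
p^\ep(s)=\psi(Z_{s/\ep}),\qquad q^\ep=\frac{p^\ep-\bar\psi}{\sqrt\ep},\qquad \Delta_\ep(t)=\int_0^t\xi_{s/\ep}\,\dd s .
\]
Each result below uses only the hypotheses that it names.

\begin{hypothesis}[Averaging]\label{h:mean}
Almost surely, $t^{-1}\int_0^t\xi_u\,\dd u\to0$ as $t\to\infty$.
\end{hypothesis}

\begin{hypothesis}[Variance bound]\label{h:var}
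There is $\Lambda<\infty$ such that $\E|\int g\xi|^2\le\Lambda\|g\|_2^2$ for all compactly supported $g\in L^2(\R_+)$.
\end{hypothesis}

\begin{hypothesis}[Subgaussian bound]\label{h:sg}
There is $\Lambda<\infty$ such that $\PP(|\int g\xi|>y\|g\|_2)\le2e^{-y^2/\Lambda}$ for all such $g$ and all $y>0$.
\end{hypothesis}

\begin{hypothesis}[Central limit theorem]\label{h:clt}
For some $\sigma>0$, the finite dimensional distributions of $\Delta_\ep/\sqrt\ep$ converge to those of $\sigma B$, where $B$ is a standard Brownian motion.
\end{hypothesis}

\begin{hypothesis}[Strassen's law]\label{h:str}
For some $\sigma>0$, almost surely, $\Delta_\ep/\sqrt{2\ep\log\log(1/\ep)}$ is relatively compact in $C[0,T]$ as $\ep\to0$, with set of limit points $\{\sigma\int_0^\cdot q:\|q\|_2\le1\}$.
\end{hypothesis}

Hypothesis~\ref{h:sg} implies Hypothesis~\ref{h:var}. Since $\langle q^\ep,g\rangle=\int\sqrt\ep\,g(\ep u)\xi_u\,\dd u$, both bounds carry over to $\langle q^\ep,g\rangle$, $g\in L^2$, with the same constant for every $\ep$.

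\begin{remark}\label{rem:ex}
Hypothesis~\ref{h:var} holds by Young's inequality if $|\E\xi_u\xi_v|$ is bounded by an integrable function of $u-v$. All five hypotheses hold, with $\bar\psi=\E\psi(Z_0)$ and $\psi$ nonconstant, in two standard cases: a stationary Ornstein--Uhlenbeck process with $\psi$ Lipschitz, and a stationary irreducible continuous time Markov chain on a finite set. In both cases the covariance of $\xi$ decays exponentially and has integral $\sigma^2>0$. Hypotheses~\ref{h:mean}, \ref{h:clt} and~\ref{h:str} are classical here \cite{Bh}.

Let us check Hypothesis~\ref{h:sg}. In the first case, shifting the driving white noise by $h$ moves $Z$ by at most $C\|h\|_2$ in $L^2(\R)$. Hence $\int g\xi$ moves by at most $C\|g\|_2\|h\|_2$, and Gaussian concentration applies. In the second case, the increments of the martingale $\E[\int g\xi\mid Z_u,u\le k]$ are bounded by $C\int_{u\ge k-1}|g(u)|e^{-c(u-k)}\dd u$. The squares of these bounds sum to at most $C\|g\|_2^2$, and Azuma's inequality applies.
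\end{remark}

\subsection{The state of the system}

Let $\la:[0,T]\to[0,K]$ be measurable, and let $\nu(s,\dd r)$ be any probability kernel from $[0,T]$ to $\R_+$. Both are deterministic. Put $\bar F_s(r)=\nu(s,(r,\infty))$. Customers with zero service time are never counted, so we work on
\[
\X=(0,T)\times(0,\infty)\qquad\text{with the measure}\qquad m(\dd s,\dd r)=\la(s)\,\dd s\,\nu(s,\dd r).
\]
The space $D_T$ of real c\`adl\`ag functions on $[0,T]$ carries the Skorokhod metric
\[
d(w,w')=\inf_\tau\max\big(\|\tau-\mathrm{id}\|_\infty,\|w-w'\circ\tau\|_\infty\big),
\]
where $\tau$ runs over the increasing homeomorphisms of $[0,T]$. Let $\Lip$ be the set of $1$-Lipschitz functions on $D_T$, and put $\cW(Q,Q')=\sup_{F\in\Lip}|QF-Q'F|$. Convergence for $\cW$ implies weak convergence.

A customer $x=(s,r)\in\X$ contributes the path $e_x=\one_{[s,s+r)}$, restricted to $[0,T]$. A finite configuration $\omega$ of $|\omega|$ customers gives the path $N_\omega=\sum_{x\in\omega}e_x$. This is the right-continuous version of the process in \cite{LHTY}. Let $\cP$ be the set of measurable $p:[0,T]\to[0,K]$. For $p\in\cP$, let $\bE_p$ be the expectation under which $\omega$ is Poisson with mean measure $p(s)\,m(\dd s,\dd r)$, and let $Q_p$ be the law of $N_\omega$. By the marking theorem, the quenched law of $N^\ep$ is $Q_{p^\ep}$ and the law of $N$ is $Q_{\bar\psi}$. Hence
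\[
W_\ep=\cW(Q_{p^\ep},Q_{\bar\psi}).
\]

For $F\in\Lip$ put $D_xF(\omega)=F(N_\omega+e_x)-F(N_\omega)$, so that $|D_xF|\le1$. The class in \eqref{eq:i2} and \eqref{eq:i3} is
\begin{equation}\label{eq:H}
\cH=\{h_F:F\in\Lip\},\qquad h_F(s)=\la(s)\int_{(0,\infty)}\bE_{\bar\psi}[D_{(s,r)}F]\,\nu(s,\dd r).
\end{equation}
It is a bounded symmetric subset of $L^2$. We set $\|q\|_\cH=\sup_{h\in\cH}\langle q,h\rangle$.

Some of our almost sure results need regular data.

\begin{hypothesis}\label{h:reg}
The function $\la$ has bounded variation, and $|\bar F_s(r)-\bar F_t(r)|\le c_0|t-s|$ for all $s,t\in[0,T]$ and $r\ge0$.
\end{hypothesis}

The condition on $\bar F$ is weaker than the one in \cite{LHTY}. The condition on $\la$ differs from the continuity assumed there.

\section{Estimates on the Mean Measure}\label{sec:mean}

The environment plays no role in this section. For $q\in L^2$ we write $\eta_q$ for the signed measure $q(s)\,m(\dd s,\dd r)$ on $\X$.

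\subsection{From the mean measure to the law of the path}

We use two seminorms. Let $\tr=\{(s,r)\in\X:s+r<T\}$, and let $\BL$ be the set of $1$-Lipschitz functions on $\R^2$ that are bounded by $1$. The first seminorm is
\[
\|q\|_\tr=\sup_{f\in\BL}\Big|\int_\tr f\,\dd\eta_q\Big|=\sup_{f\in\BL}|\langle q,g_f\rangle|,\qquad g_f(s)=\la(s)\int_{(0,T-s)}f(s,r)\,\nu(s,\dd r).
\]

The second one is an average over quadrants. For $u,v\in[0,T]\cup\{\infty\}$ define the subsets of $\X$
\[
O_{u,v,+}=\{s\le u,\ s+r\le v\},\qquad O_{u,v,-}=\{s\le u,\ s+r<v\}.
\]
For $\theta=(u,v,\pm)$ we have $\eta_q(O_\theta)=\langle q,b_\theta\rangle$, where $b_\theta(s)=\la(s)\,\nu(s,\{r:(s,r)\in O_\theta\})$ takes values in $[0,K]$. Given a configuration $\omega$, let $G_\omega$ consist of $0$, $T$, $\infty$ and the arrival and departure epochs of $\omega$ in $[0,T]$. Let $\gamma_\omega(\dd\theta)$ be the following product measure. In each of $u$ and $v$ it is Lebesgue measure on $[0,T]$ plus counting measure on $G_\omega$, and in the sign it is counting measure. Define
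\[
\Pi=\bE_K\big[(1+|\omega|)^2\gamma_\omega\big],\qquad \|q\|_\sq=\int|\langle q,b_\theta\rangle|\,\Pi(\dd\theta),\qquad \|q\|_*=\|q\|_\tr+\|q\|_\sq .
\]
Under $\bE_K$ the variable $|\omega|$ is Poisson with mean at most $K^2T$. Thus $\Pi$ is a deterministic measure of total mass at most $C$, and $\|q\|_*\le C\|q\|_2$.

\begin{proposition}\label{prop:transfer}
There are $c,C>0$, depending only on $K$ and $T$, such that for all $p,p'\in\cP$,
\begin{equation}\label{eq:transfer}
c\,\|p-p'\|_\tr\le\cW(Q_p,Q_{p'})\le C\,\|p-p'\|_* .
\end{equation}
\end{proposition}

In particular $W_\ep$ is a continuous function of $p^\ep\in L^2$, and hence a random variable.

\begin{proof}
Put $q=p-p'$ and $p_\alpha=p'+\alpha q\in\cP$ for $\alpha\in[0,1]$. Fix $F\in\Lip$.

\smallskip\noindent\emph{Step 1: The derivative formula.} We have
\[
Q_{p_\alpha}F=e^{-\int p_\alpha\dd m}\sum_{n\ge0}\frac1{n!}\int F(e_{x_1}+\dots+e_{x_n})\prod_{i=1}^np_\alpha(s_i)\,m(\dd x_i).
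\]
Since $|F(N_\omega)|\le|F(0)|+|\omega|$, the series may be differentiated term by term. This gives the formula of \cite{MZ,Last}:
\begin{equation}\label{eq:deriv}
Q_pF-Q_{p'}F=\int_0^1\bE_{p_\alpha}\Big[\int_\X D_xF\,\eta_q(\dd x)\Big]\dd\alpha .
\end{equation}

\smallskip\noindent\emph{Step 2: Cells on which $D_xF$ is Lipschitz.} Fix $\omega$, and use the coordinates $s$ and $t=s+r$. A cell is a set $\{s\in I,\ t\in J\}\subset\X$, where $I$ is a component of $(0,T)\setminus G_\omega$ and $J$ is of one of three types: such a component, a singleton in $G_\omega\cap(0,T]$, or $(T,\infty)$. There are at most $C(1+|\omega|)^2$ cells. They partition $\X$ up to the $m$-null set $\{s\in G_\omega\}$.

Let $x,x'$ lie in the same cell. Consider the map that fixes $G_\omega\cap[0,T]$, sends $s$ to $s'$, and sends $t$ to $t'$ if $t\le T$. It is strictly increasing, and its piecewise linear interpolation $\tau$ satisfies $(N_\omega+e_{x'})\circ\tau=N_\omega+e_x$. Therefore
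\begin{equation}\label{eq:cell}
|D_xF|\le1,\qquad |D_xF-D_{x'}F|\le\max\big(|s-s'|,\,|t\wedge T-t'\wedge T|\big).
\end{equation}
By McShane's extension theorem, $D_xF=f(s,t)$ on the cell for some $f\in\BL$. If $J$ is of the second or third type, $f$ can be taken to depend on $s$ alone.

\smallskip\noindent\emph{Step 3: The upper bound.} The indicator of a cell is, $m$-almost everywhere, a signed sum of four indicators of quadrants $O=O_{u,v,\pm}$ with $u,v\in G_\omega$ and $u\le T$. The value $v=\infty$ occurs only for the third type. Put $\Sigma(\omega)=\int|\eta_q(O_\theta)|\,\gamma_\omega(\dd\theta)$. If $\phi:\R\to[-1,1]$ is $1$-Lipschitz, Fubini's theorem gives
\begin{align*}
\int_O\phi(s)\,\dd\eta_q&=\phi(u)\eta_q(O)-\int_0^u\phi'(y)\,\eta_q(O_{y,v,\pm})\,\dd y,\\
\int_O\phi(t)\,\dd\eta_q&=\phi(v)\eta_q(O)-\int_0^v\phi'(y)\,\eta_q(O_{u,y,+})\,\dd y\qquad(v\le T).
\end{align*}
Both quantities are at most $\Sigma(\omega)$ in absolute value. This handles the cells of the second and third types. For the first type we have $v\le T$, and we write
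\begin{gather*}
f\one_O=\tilde f+\one_O\,[f(u,t)+f(s,v)-f(u,v)],\\
\tilde f(s,t)=f(s\wedge u,t\wedge v)-f(u,t\wedge v)-f(s\wedge u,v)+f(u,v).
\end{gather*}
The function $\tilde f$ vanishes when $s\ge u$ or $t\ge v$, and in particular on $\X\setminus\tr$. As a function of $(s,r)$, $\tilde f/6$ belongs to $\BL$. So $|\int_Of\,\dd\eta_q|\le6\|q\|_\tr+3\Sigma(\omega)$. Summing over the cells,
\[
\Big|\int_\X D_xF(\omega)\,\eta_q(\dd x)\Big|\le C(1+|\omega|)^2\big(\|q\|_\tr+\Sigma(\omega)\big).
\]
The right side does not decrease when points are added to $\omega$. Since $p_\alpha\le K$, superposition shows that its $\bE_{p_\alpha}$-expectation is at most its $\bE_K$-expectation, which is at most $C\|q\|_*$. The upper bound now follows from \eqref{eq:deriv}.

\smallskip\noindent\emph{Step 4: The lower bound.} If $w,w'$ are integer valued and $d(w,w')<1$, then $w=w'\circ\tau$ for every nearly optimal $\tau$. If in addition $w=e_x$ with $x\in\tr$, it follows that $w'=e_{x'}$ with $x'\in\tr$ and $|x-x'|\le3d(w,w')$. Given $f\in\BL$, set $F(e_x)=f(x)$ for $x\in\tr$, and $F=0$ on all other integer valued paths. This function is $3$-Lipschitz, and we extend it to $D_T$ with the same constant.

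Almost surely, each arrival epoch differs from all other arrival and departure epochs, so $N_\omega$ has exactly $|\omega|$ upward jumps. With $z_p=\exp(-\int p\,\dd m)\ge e^{-K^2T}$, we get $Q_pF=z_p\int_\tr fp\,\dd m$. Moreover $F_0(w)=1\wedge\|w\|_\infty$ belongs to $\Lip$, and
\begin{equation}\label{eq:F0}
Q_pF_0=1-z_p .
\end{equation}
Hence
\[
z_p\Big|\int_\tr f\,\dd\eta_q\Big|\le|Q_pF-Q_{p'}F|+K^2T\,|z_p-z_{p'}|\le(3+K^2T)\,\cW(Q_p,Q_{p'}).\qedhere
\]
\end{proof}

The function $p^\ep-\bar\psi$ is not small in $L^2$, so a direct Taylor expansion of $W_\ep$ is useless. Proposition~\ref{prop:transfer} allows us to average first and expand afterwards. Let $P_n$ be the orthogonal projection of $L^2$ onto the functions that are constant on each of the $2^n$ dyadic subintervals of $[0,T]$.

\begin{corollary}\label{cor:lin}
For all $q\in L^2$,
\begin{equation}\label{eq:Hnorm}
c\|q\|_\tr\le\|q\|_\cH\le C\|q\|_* .
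\end{equation}
If $p\in\cP$ and $q=p-\bar\psi$, then for every $n$,
\begin{equation}\label{eq:lin}
\big|\cW(Q_p,Q_{\bar\psi})-\|P_nq\|_\cH\big|\le C\|q-P_nq\|_*+C\|P_nq\|_2^2 .
\end{equation}
\end{corollary}

\begin{proof}
Take $p'=\bar\psi$ in \eqref{eq:deriv}. Poisson configurations with mean measures $p_\alpha m$ and $\bar\psi m$ can be coupled so that they differ with probability at most $\int|p-\bar\psi|\,\dd m$. Replacing $\bE_{p_\alpha}$ by $\bE_{\bar\psi}$ and taking the supremum over $F$, we obtain
\begin{equation}\label{eq:taylor}
\big|\cW(Q_p,Q_{\bar\psi})-\|p-\bar\psi\|_\cH\big|\le C\|p-\bar\psi\|_2^2 .
\end{equation}
For bounded $q$, apply \eqref{eq:taylor} and \eqref{eq:transfer} to $p=\bar\psi+aq$, divide by $a$, and let $a\downarrow0$. This gives \eqref{eq:Hnorm}, which extends to $L^2$ by density. For \eqref{eq:lin}, note that $P_np\in\cP$. Apply \eqref{eq:transfer} to the pair $p,P_np$, and \eqref{eq:taylor} to $P_np$.
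\end{proof}

\subsection{The Cauchy transform of the mean measure}

We identify $(s,r)$ with $x=s+ir\in\mathbb C$ and put $U=[-1,T+1]^2$. Let $\chi$ be a smooth radial probability density supported in the unit disc, and let $\chi_\rho=\rho^{-2}\chi(\cdot/\rho)$. Put $k_0(x)=1/x$ and $k_\rho=k_0*\chi_\rho$. Averaging over circles gives $k_\rho(x)=x^{-1}\int_{|y|<|x|}\chi_\rho(y)\,\dd y$. Hence $k_\rho$ is odd, and for $\rho>0$,
\begin{equation}\label{eq:k}
k_\rho(x)=\frac1x\ \text{ if }|x|\ge\rho,\qquad |k_\rho(x)|\le\min\Big(\frac1{|x|},\frac C\rho\Big),\qquad|\nabla k_\rho|\le\frac C{\rho^2}.
\end{equation}
For $z\in U$ and $\rho\ge0$ define
\begin{equation}\label{eq:V}
c_{z,\rho}(s)=\la(s)\int_{(0,T-s)}k_\rho(s+ir-z)\,\nu(s,\dd r),\qquad V(z)=\|c_{z,0}\|_2\in[0,\infty].
\end{equation}
Thus $\langle q,c_{z,\rho}\rangle=\int_\tr k_\rho(x-z)\,\eta_q(\dd x)$. For $\rho=0$ this integral converges absolutely for almost every $z$.

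\begin{proposition}\label{prop:cauchy}
For all $q\in L^2$,
\begin{align}
\|q\|_\tr&\le C\int_U|\langle q,c_{z,\rho}\rangle|\,\dd z+C\rho\|q\|_2&&(\rho\ge0),\label{eq:up}\\
\|q\|_\tr&\ge c\,y\,\big|\{z\in U:|\langle q,c_{z,\rho}\rangle|>y\}\big|&&(\rho>0,\ y>0).\label{eq:low}
\end{align}
\end{proposition}

\begin{proof}
Let $f\in\BL$ and $f_1=f\cdot(1-\operatorname{dist}(\cdot,\tr))_+$. Then $f_1$ is $2$-Lipschitz, is supported in $U$, and equals $f$ on $\tr$. Since $\bar\partial k_0=\pi\delta_0$, we have $f_1=\pi^{-1}k_0*\bar\partial f_1$ and $f_1*\chi_\rho=\pi^{-1}k_\rho*\bar\partial f_1$. Also $\|f_1-f_1*\chi_\rho\|_\infty\le2\rho$. Integration against $\eta_q$ on $\tr$ gives \eqref{eq:up}.

For \eqref{eq:low}, write the restriction of $\eta_q$ to $\tr$ as $\eta_q(\tr)\delta_0+\eta'$. The first term contributes $\eta_q(\tr)k_\rho(-z)$, whose norm in $L^1(U)$ is at most $C\|q\|_\tr$. The measure $\eta'$ has total mass zero. By Kantorovich--Rubinstein duality, its positive and negative parts have a coupling $\Gamma$ with $\int|x-x'|\,\dd\Gamma\le C\|q\|_\tr$. Define a compactly supported vector measure $(v_1,v_2)$ by
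\[
\int\phi\,\dd v_j=\int\!\!\int_0^1\phi\big(x'+\alpha(x-x')\big)\,(x-x')_j\,\dd\alpha\,\Gamma(\dd x,\dd x').
\]
Each $v_j$ has total variation at most $C\|q\|_\tr$, and $\int\phi\,\dd\eta'=\sum_j\int\partial_j\phi\,\dd v_j$ for smooth $\phi$. As $\partial_jk_\rho$ is even,
\[
\int k_\rho(x-z)\,\eta'(\dd x)=\sum_{j=1}^2\partial_j\big(k_0*(\chi_\rho*v_j)\big)(z).
\]
On $C_c^\infty$, the operator $\phi\mapsto\partial_j(k_0*\phi)$ is a linear combination of the identity and of principal value convolution with $x^{-2}$. The Calder\'on--Zygmund theorem \cite[Chapter II]{Stein} therefore gives $y\,|\{|\partial_j(k_0*\phi)|>y\}|\le C\|\phi\|_1$. We apply this to $\phi=\chi_\rho*v_j$ and add the three contributions.
\end{proof}

The next result gives two conditions under which $V$ is integrable. The first asks for no regularity in the arrival epoch, and holds for uniformly bounded service densities. The second asks for no regularity of the individual service laws, and follows from Hypothesis~\ref{h:reg}.

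\begin{proposition}\label{prop:V}
We have $V\in L^1(U)$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $\int_0^T\!\iint\log^+(1/|r-r'|)\,\nu(s,\dd r)\,\nu(s,\dd r')\,\dd s<\infty$;
\item[(b)] for some $\beta\in(0,1]$ and all $s,t\in[0,T]$, $\int_0^T|\bar F_s(r)-\bar F_t(r)|\,\dd r\le C|t-s|^\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x,x'\in\tr$ we have $\int_U|x-z|^{-1}|x'-z|^{-1}\dd z\le C(1+\log^+(1/|x-x'|))$. So (a) gives $\int_UV^2<\infty$.

Assume (b). For $h>0$ put
\[
\Phi_h(s,y)=\int\frac{h}{h+|r\wedge T-y|}\,\nu(s,\dd r).
\]
This function is nondecreasing in $h$, and it satisfies
\[
\int_{-1}^{T+1}\Phi_h(s,y)\,\dd y\le Ch\log(2+1/h),\qquad|\Phi_h(s,y)-\Phi_h(s',y)|\le\frac{C|s-s'|^\beta}h .
\]
Write $z=a+iy$ and fix $a$. For $j\ge0$ let $h=(T+1)2^{-j}$ and $E_j=\{s\in[0,T]:h/2<|s-a|\le h\}$. On $E_j$ we have $|c_{z,0}(s)|\le3K\Phi_h(s,y)/h$. If $E_j$ is nonempty, pick $s_j\in E_j$ and put $h'=\max(h,h^{\beta/2})$. For $s\in E_j$,
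\[
\Phi_h(s,y)\le\Phi_{h'}(s,y)\le\Phi_{h'}(s_j,y)+Ch^{\beta/2}=:\Theta(y).
\]
By the Cauchy--Schwarz inequality in $y\in[-1,T+1]$,
\[
\int\|c_{z,0}\one_{E_j}\|_2\,\dd y\le\frac Ch\Big(\int\Theta\,\dd y\Big)^{1/2}\Big(\int\!\!\int_{E_j}\Phi_h\,\dd s\,\dd y\Big)^{1/2}\le Ch^{\beta/4}\log(2+1/h).
\]
The sets $E_j$ cover $[0,T]\setminus\{a\}$, and the last bound is summable in $j$ uniformly in $a$.
\end{proof}

\subsection{Regular data}

\begin{proposition}\label{prop:bv}
Under Hypothesis~\ref{h:reg}, $\|q\|_*\le C\sup_{t\le T}|\int_0^tq|$ for all $q\in L^2$.
\end{proposition}

\begin{proof}
By integration by parts, it suffices to show that the bounded functions $b_\theta$ and $g_f$ have uniformly bounded variation. For each interval $J$, the map $s\mapsto\nu(s,J)$ is $2c_0$-Lipschitz. Hence $s\mapsto\nu(s,(0,v-s])-2c_0s$ is nonincreasing, and the same holds with the open interval. This settles the case of $b_\theta$.

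For $f\in\BL$ put $\hat f(s,r)=f(s,r\wedge(T-s))-f(s,T-s)$. Then
\[
g_f(s)=\la(s)\Big[f(s,T-s)\,\nu(s,(0,T-s))+\int_{(0,\infty)}\hat f(s,r)\,\nu(s,\dd r)\Big].
\]
The first term in the bracket has variation at most $C$. The function $\hat f$ is $C$-Lipschitz and vanishes for $r\ge T$, so
\[
\int_{(0,\infty)}\hat f(s',r)\,\nu(s,\dd r)=-\int_0^T\partial_r\hat f(s',y)\,\nu(s,(0,y])\,\dd y .
\]
The left side is $C$-Lipschitz in $s'$ and the right side is $C$-Lipschitz in $s$. Thus the second term in the bracket is $C$-Lipschitz.
\end{proof}

\section{Homogenization and its Rate}\label{sec:hom}

We now insert the environment into these estimates. For $g\in L^2$ write $B(g)=\int_0^Tg\,\dd B$. Let $\dot B_n$ be the derivative of the piecewise linear interpolation of $B$ on the $n$th dyadic grid. Then
\begin{equation}\label{eq:mart}
\langle\dot B_n,g\rangle=B(P_ng)=\E[B(g)\mid\dot B_n]\longrightarrow B(g)\quad\text{almost surely.}
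\end{equation}

We use the following consequence of Talagrand's majorizing measure theorem; see \cite{Tal} and \cite[Sections 8.5--8.6]{Ver}. Let $\mathcal G\subset L^2$ be countable, symmetric and contained in the ball of radius $a$. Let $X$ be a linear process with $\PP(|X(g)|>y\|g\|_2)\le2e^{-y^2/\Lambda}$, and put $w=\E\sup_{\mathcal G}B$. Then $\E\sup_{\mathcal G}X\le Cw$ and $\PP(\sup_{\mathcal G}X>C(w+ay))\le2e^{-y^2}$, where $C$ depends only on $\Lambda$.

Every seminorm $\cN\le a\|\cdot\|_2$ on $L^2$ has the form $\sup_{g\in\mathcal G}\langle\cdot,g\rangle$ for such a set $\mathcal G$. By \eqref{eq:mart} and Fatou's lemma, $w\le\mathfrak g(\cN):=\sup_n\E\cN(\dot B_n)$. So Hypothesis~\ref{h:sg} gives, for all $\ep,y>0$,
\begin{equation}\label{eq:tal}
\E\cN(q^\ep)\le C\mathfrak g(\cN),\qquad\PP\big(\cN(q^\ep)>C(\mathfrak g(\cN)+ay)\big)\le2e^{-y^2}.
\end{equation}

\subsection{Convergence and the optimal uniform rate}

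\begin{theorem}\label{thm:conv}
Under Hypothesis~\ref{h:mean}, almost surely $W_\ep\to0$ for all $\la$ and $\nu$. Conversely, let $\la\equiv1$ and let the service times be positive. If $Q_{p^\ep}\to Q_{\bar\psi}$ weakly almost surely, then Hypothesis~\ref{h:mean} holds.
\end{theorem}

\begin{proof}
On the event in Hypothesis~\ref{h:mean}, $\Delta_\ep(t)\to0$ for every $t$. The functions $p^\ep-\bar\psi$ are bounded, so they tend to zero weakly in $L^2$. Dominated convergence gives $\|p^\ep-\bar\psi\|_\sq\to0$. The set $\{g_f:f\in\BL\}$ is relatively compact in $L^2$ by the Arzel\`a--Ascoli theorem, so $\|p^\ep-\bar\psi\|_\tr\to0$ as well. Now apply \eqref{eq:transfer}. For the converse, $F_0$ is bounded and continuous, so \eqref{eq:F0} gives $\ep\int_0^{T/\ep}\xi_u\,\dd u\to0$.
\end{proof}

\begin{theorem}\label{thm:rate}
\emph{(i)} Under Hypothesis~\ref{h:var} there is $C=C(K,T,\Lambda)$ such that, for all $\la$, $\nu$ and $\ep\le1/2$,
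\[
\E W_\ep\le C\sqrt{\ep\log(1/\ep)} .
\]

\emph{(ii)} Under Hypothesis~\ref{h:sg} we also have, for all $y>0$,
\[
\PP\Big(W_\ep>C\sqrt\ep\,\big(\sqrt{\log(1/\ep)}+y\big)\Big)\le2e^{-y^2}.
\]
In particular, for each $\la$ and $\nu$, almost surely $W_{1/n}=O(\sqrt{n^{-1}\log n})$.

\emph{(iii)} Assume Hypothesis~\ref{h:sg}, and assume that $\E\xi_u\xi_v=R(u-v)$ with $R\in L^1(\R)$ and $\int R>0$. Let $\la\equiv1$. Then, for some $c>0$ and all small $\ep$,
\[
\sup_\nu\E W_\ep\ge c\sqrt{\ep\log(1/\ep)} .
\]
Moreover, for every positive function $\varphi(\ep)=o(\sqrt{\ep\log(1/\ep)})$ there is one kernel $\nu$, independent of $\ep$, such that $\limsup_{\ep\to0}\E W_\ep/\varphi(\ep)=\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: The upper bounds.} Take $\rho=\sqrt\ep$ and
\[
\cN(q)=\int_U|\langle q,c_{z,\rho}\rangle|\,\dd z+\|q\|_\sq .
\]
Since $\rho\|q^\ep\|_2\le C$, inequalities \eqref{eq:transfer} and \eqref{eq:up} give $W_\ep\le C\sqrt\ep\,(\cN(q^\ep)+1)$. By Jensen's inequality and \eqref{eq:k},
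\[
\int_U\|c_{z,\rho}\|_2^2\,\dd z\le K^2T\sup_{x\in\tr}\int_U|k_\rho(x-z)|^2\,\dd z\le C\log(1/\ep).
\]
Under Hypothesis~\ref{h:var} it follows that
\[
\E\cN(q^\ep)\le C\int_U\|c_{z,\rho}\|_2\,\dd z+C\int\|b_\theta\|_2\,\Pi(\dd\theta)\le C\sqrt{\log(1/\ep)},
\]
which proves (i). The same computation gives $\mathfrak g(\cN)\le C\sqrt{\log(1/\ep)}$. Also $\cN\le C\|\cdot\|_2$ uniformly in $\rho$, because $\int_U|c_{z,\rho}(s)|\,\dd z\le C$. The tail bound in (ii) now follows from \eqref{eq:tal}. The almost sure bound follows from the Borel--Cantelli lemma with $y=\sqrt{2\log n}$.

\smallskip\noindent\emph{Step 2: Sawtooth service times.} For $j\ge1$ let $\ell_j=4^{-j}T$ and $I_j=[\ell_j,2\ell_j)$. Given positive integers $M_j$, let $\nu(s,\cdot)=\delta_{L(s)}$, where
\[
L(s)=\ell_j\big(1+\{M_js/\ell_j\}\big)\ \text{ on }I_j,\qquad L(s)=T\ \text{ outside }\textstyle\bigcup_jI_j,
\]
and $\{\cdot\}$ is the fractional part. The restriction of $m$ to $\tr$ is carried by the squares $I_j^2\subset\tr$. The square $I_j^2$ is at distance at least $\ell_j/2$ from the others. Multiplying test functions by a Lipschitz cutoff, we get
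\begin{equation}\label{eq:cut}
\|q\one_{I_j}\|_\tr\le C_j\|q\|_\tr .
\end{equation}
Here and below, $c_j$ and $C_j$ may depend on $j$, but not on $\ep$ or on the sequence $(M_i)$.

Fix $j$, and write $\ell=\ell_j$ and $M=M_j$. Suppose that $M=\lfloor\ep^{-1/5}\rfloor$ with $\ep$ small. Put $\rho=\ell/M$ and $g_z=c_{z,\rho}\one_{I_j}$, extended by zero to $\R$, for $z$ in the square $U'=[5\ell/4,7\ell/4]^2$. Divide $I_j^2$ into $M^2$ squares of side $\rho$. The curve $s+iL(s)$ spends time $\rho^2/\ell$ in each of them. If $|x-z|\ge4\rho$, then $|k_\rho(\cdot-z)|\ge1/(2|x-z|)$ on the small square containing $x$. Therefore
\begin{equation}\label{eq:gz}
\|g_z\|_2^2\ge\frac1{4\ell}\int_{4\rho\le|x-z|\le\ell/4}\frac{\dd x}{|x-z|^2}=\frac\pi{2\ell}\log\frac M{16}\ge c_j\log(1/\ep).
\end{equation}

\smallskip\noindent\emph{Step 3: A lower bound on the variance.} The curve has total variation at most $CM\ell$ on $I_j$, jumps included. By \eqref{eq:k}, $g_z$ is bounded by $C_jM$ and has total variation at most $C_jM^3$. Hence $\|g_z-g_z(\cdot+h)\|_2^2\le C_jM^4|h|$. Now
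\[
\E|\langle q^\ep,g_z\rangle|^2=\int_\R R(u)\Big(\|g_z\|_2^2-\tfrac12\|g_z-g_z(\cdot+\ep u)\|_2^2\Big)\dd u .
\]
For small $\ep$ we have $\|g_z\|_2\ge1$, and so
\[
\frac{\E|\langle q^\ep,g_z\rangle|^2}{\|g_z\|_2^2}\ge\int R-\int|R(u)|\min\big(2,C_j\ep^{1/5}|u|\big)\,\dd u\ge\frac12\int R .
\]
Hypothesis~\ref{h:sg} gives $\E|\langle q^\ep,g_z\rangle|^4\le C\|g_z\|_2^4$. By the Paley--Zygmund inequality and \eqref{eq:gz},
\[
\PP\big(|\langle q^\ep,g_z\rangle|>c_j\sqrt{\log(1/\ep)}\big)\ge c\qquad\text{for all }z\in U'.
\]

\smallskip\noindent\emph{Step 4: Conclusion.} Apply \eqref{eq:low} to $q^\ep\one_{I_j}$ with $y=c_j\sqrt{\log(1/\ep)}$, and take expectations. Together with \eqref{eq:cut} and \eqref{eq:transfer}, this gives $\ep_j^0>0$, independent of $(M_i)$, such that
\[
\E W_\ep\ge c_j\sqrt{\ep\log(1/\ep)}\qquad\text{whenever }\ep<\ep_j^0\text{ and }M_j=\lfloor\ep^{-1/5}\rfloor .
\]
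The case $j=1$ is the first claim of (iii). For the second, choose $\ep_j<\min(\ep_j^0,1/j)$ such that $c_j\sqrt{\ep_j\log(1/\ep_j)}\ge j\varphi(\ep_j)$. Then take $M_j=\lfloor\ep_j^{-1/5}\rfloor$ for every $j$.
\end{proof}

\subsection{The limit law of the error}

Let $\cH_0$ be a countable symmetric subset of the class $\cH$ in \eqref{eq:H}, dense for the $L^2$ norm. Put
\[
S=\sup_{h\in\cH_0}B(h)\in[0,\infty].
\]
Step 1 below shows that $S$ does not depend on the choice of $\cH_0$. Its law depends only on $T$, $\la$, $\nu$ and $\bar\psi$. If $m\ne0$, then $h_{F_0}(s)=z_{\bar\psi}\la(s)\bar F_s(0)$ is a nonzero element of $L^2$, and so $S>0$ almost surely.

\begin{theorem}\label{thm:law}
Assume Hypotheses~\ref{h:sg} and~\ref{h:clt}. For all $\la$ and $\nu$, exactly one of the following holds.
\begin{enumerate}
\item[(A)] $\E S<\infty$, $W_\ep/\sqrt\ep$ converges in law to $\sigma S$, and $\E W_\ep/\sqrt\ep\to\sigma\E S$.
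\item[(B)] $S=\infty$ almost surely, and $W_\ep/\sqrt\ep\to\infty$ in probability.
\end{enumerate}
With $V$ as in \eqref{eq:V}, we have
\begin{equation}\label{eq:test}
\int_UV(z)\,\dd z<\infty\quad\Longrightarrow\quad\mathrm{(A)}\quad\Longrightarrow\quad\sup_{y>0}\,y\,|\{z\in U:V(z)>y\}|<\infty .
\end{equation}
The first implication remains true if Hypothesis~\ref{h:sg} is weakened to Hypothesis~\ref{h:var}.
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:V}, alternative (A) holds for all data $\la,\nu$ considered in \cite{LHTY}, under Hypotheses~\ref{h:var} and~\ref{h:clt} alone. Alternative (B) also occurs: apply Theorem~\ref{thm:rate}(iii) with $\varphi(\ep)=\sqrt\ep$ to either environment of Remark~\ref{rem:ex}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Step 1: Preliminaries.} The supremum of a countable symmetric centered Gaussian family is either almost surely infinite or integrable, by the theorems of Landau--Shepp and Fernique (see \cite[Chapter 3]{LT}). Put $S_n=\|\dot B_n\|_\cH$. By \eqref{eq:mart}, $\liminf S_n\ge S$ and $S_n\le\E[S\mid\dot B_n]$. Hence $S_n\to S$ almost surely. If $\E S<\infty$, the convergence also holds in $L^1$, and \eqref{eq:Hnorm} gives
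\begin{equation}\label{eq:bdd}
\sup_n\E\|\dot B_n\|_\tr\le C\,\E S<\infty .
\end{equation}
Next, for all $g_1,\dots,g_k\in L^2$,
\begin{equation}\label{eq:fdd}
(\langle q^\ep,g_i\rangle)_{i\le k}\xrightarrow{(\dd)}\sigma\,(B(g_i))_{i\le k}.
\end{equation}
For step functions this is Hypothesis~\ref{h:clt}. The general case follows by approximation, using Hypothesis~\ref{h:var}.

\smallskip\noindent\emph{Step 2: The case $S=\infty$.} By \eqref{eq:transfer} and \eqref{eq:Hnorm},
\[
W_\ep/\sqrt\ep\ge c\|q^\ep\|_\cH-C\|q^\ep\|_\sq ,
\]
and $\E\|q^\ep\|_\sq\le C$. Applying \eqref{eq:fdd} to large finite subsets of $\cH_0$ shows that $\|q^\ep\|_\cH\to\infty$ in probability. This proves (B).

\smallskip\noindent\emph{Step 3: Reduction of the case $\E S<\infty$.} Suppose that
\begin{equation}\label{eq:tight}
\lim_{n\to\infty}\sup_{\ep>0}\E\|q^\ep-P_nq^\ep\|_\tr=0 .
\end{equation}
The same limit holds for $\|\cdot\|_\sq$ by dominated convergence, because
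\[
\E\|q^\ep-P_nq^\ep\|_\sq\le C\int\|b_\theta-P_nb_\theta\|_2\,\Pi(\dd\theta).
\]
Since $\E\|P_nq^\ep\|_2^2\le C2^n$, inequality \eqref{eq:lin} yields
\[
\E\big|W_\ep/\sqrt\ep-\|P_nq^\ep\|_\cH\big|\le C\,\E\|q^\ep-P_nq^\ep\|_*+C2^n\sqrt\ep .
\]
For fixed $n$, the variable $\|P_nq^\ep\|_\cH$ converges in law to $\sigma S_n$ by \eqref{eq:fdd}. Its second moments are bounded, so its mean converges too. Letting $\ep\to0$ and then $n\to\infty$ proves (A).

\smallskip\noindent\emph{Step 4: Proof of \eqref{eq:tight} when $\E S<\infty$.} For a metric space $M$ with a base point, the Lipschitz-free space $\mathcal F(M)$ is the closed span of the Dirac masses in the dual of the space of Lipschitz functions vanishing at the base point. We use two known theorems.
\begin{itemize}
\item If $M\subset\R^2$, then $\mathcal F(M)$ has no subspace isomorphic to the sequence space $c_0$ \cite[Theorem 3 of the arXiv version]{CDW}.
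\item In a separable Banach space with no such subspace, a series of independent symmetric random vectors with almost surely bounded partial sums converges almost surely \cite{HJ,Kw}.
\end{itemize}
Take $M=\overline\tr\cup\{-1\}$ with base point $-1$. The Bochner integral $\iota q=\int_\tr\delta_x\,\eta_q(\dd x)$ defines a linear map from $L^2$ to $\mathcal F(M)$, with $c\|q\|_\tr\le\|\iota q\|\le C\|q\|_\tr$. The sequence $\iota\dot B_n$ has independent symmetric increments. L\'evy's inequality and \eqref{eq:bdd} give $\E\sup_n\|\iota\dot B_n\|<\infty$. So $\iota\dot B_n$ converges almost surely, and in mean by dominated convergence.

For the seminorm $\cN_n(q)=\|q-P_nq\|_\tr$ we therefore have
\[
\mathfrak g(\cN_n)=\sup_{k\ge n}\E\|\dot B_k-\dot B_n\|_\tr\longrightarrow0 .
\]
Now \eqref{eq:tal} gives \eqref{eq:tight}. This completes the proof of the dichotomy.

\smallskip\noindent\emph{Step 5: The integral test.} Let $V\in L^1(U)$. By \eqref{eq:Hnorm} and \eqref{eq:up} with $\rho=0$, we have $\E S_n\le C(1+\int_UV)$. Thus $\E S<\infty$. Under Hypothesis~\ref{h:var} alone, \eqref{eq:up} also gives
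\[
\E\|q^\ep-P_nq^\ep\|_\tr\le C\int_U\|c_{z,0}-P_nc_{z,0}\|_2\,\dd z .
\]
The right side tends to zero by dominated convergence. So \eqref{eq:tight} holds, and Step 3 applies.

Conversely, assume (A). The variable $\langle\dot B_n,c_{z,\rho}\rangle$ is complex centered Gaussian, with second absolute moment $\|P_nc_{z,\rho}\|_2^2$. If $\|P_nc_{z,\rho}\|_2>2y$, its modulus exceeds $y$ with probability at least $3/16$, by the Paley--Zygmund inequality. Taking expectations in \eqref{eq:low} and using \eqref{eq:bdd}, we get
\[
y\,\big|\{z\in U:\|P_nc_{z,\rho}\|_2>2y\}\big|\le C\,\E S .
\]
Let $n\to\infty$, and then let $\rho\to0$ along a sequence. We have $c_{z,\rho}(s)=c_{z,0}(s)$ when $|s-\operatorname{Re}z|\ge\rho$, so $V(z)\le\liminf_\rho\|c_{z,\rho}\|_2$. Fatou's lemma gives the second implication in \eqref{eq:test}.
\end{proof}

\subsection{The almost sure rate for regular data}

\begin{theorem}\label{thm:lil}
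Assume Hypothesis~\ref{h:reg}.

\emph{(i)} We have $W_\ep\le C\|\Delta_\ep\|_\infty$. In particular, if almost surely $t^{-1}\int_0^t\xi_u\,\dd u=O(t^{-\kappa})$ as $t\to\infty$, for some $\kappa\in(0,1]$, then almost surely $W_\ep=O(\ep^\kappa)$.

\emph{(ii)} Under Hypothesis~\ref{h:str}, almost surely the set of limit points of $W_\ep/\sqrt{2\ep\log\log(1/\ep)}$ as $\ep\to0$ is the interval $[0,\sigma\sup_{h\in\cH}\|h\|_2]$, and \eqref{eq:i3} holds.
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:transfer} and~\ref{prop:bv}, since $\|\Delta_\ep\|_\infty=\ep\sup_{t\le T/\ep}|\int_0^t\xi_u\,\dd u|$.

For (ii), put $\cJ(\int_0^\cdot q)=\|q\|_\cH$ for $q\in L^2$. By \eqref{eq:Hnorm} and Proposition~\ref{prop:bv}, $\cJ$ extends to a continuous seminorm on $\{y\in C[0,T]:y(0)=0\}$. Let $y^{(n)}$ be the piecewise linear interpolation of $y$ on the $n$th dyadic grid. For any $a_\ep>0$ and $y_\ep=\Delta_\ep/a_\ep$, inequality \eqref{eq:lin} and Proposition~\ref{prop:bv} give
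\begin{equation}\label{eq:delta}
\Big|\frac{W_\ep}{a_\ep}-\cJ(y_\ep)\Big|\le C\|y_\ep-y_\ep^{(n)}\|_\infty+C4^na_\ep\|y_\ep\|_\infty^2 .
\end{equation}
Take $a_\ep=\sqrt{2\ep\log\log(1/\ep)}$. If $y_\ep\to y$ uniformly along a sequence $\ep\to0$, then \eqref{eq:delta} with $n$ large shows that $W_\ep/a_\ep\to\cJ(y)$ along that sequence. By Hypothesis~\ref{h:str}, $W_\ep/a_\ep$ is therefore bounded as $\ep\to0$. Its limit points are the numbers $\sigma\|q\|_\cH$ with $\|q\|_2\le1$, and these fill the stated interval.
\end{proof}

\begin{remark}
The exponent in (i) cannot be improved. If $\la\equiv1$ and the service times are positive, \eqref{eq:F0} gives $W_\ep\ge c|\Delta_\ep(T)|$. So in this case $W_\ep=O(\ep^\kappa)$ implies $t^{-1}\int_0^t\xi_u\,\dd u=O(t^{-\kappa})$.
\end{remark}

\subsection{Rates for associated processes}

The accumulated input $A^\ep(t)=\int_0^tN^\ep(s)\,\dd s$ is also considered in \cite{LHTY}, together with the content $X^\ep$ of a store that it feeds. For a release rate $r_0>0$, we take $X^\ep$ to be the Skorokhod reflection of $A^\ep(t)-r_0t$. Define $A$ and $X$ from $N$ in the same way. Let $W'_\ep$ be the Wasserstein distance, for the uniform norm, between the quenched law of $(A^\ep,X^\ep)$ and the law of $(A,X)$.

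\begin{proposition}
The first assertion of Theorem~\ref{thm:conv}, Theorem~\ref{thm:rate}(i)--(ii) and Theorem~\ref{thm:lil}(i) hold for $W_\ep'$, under the same hypotheses.
\end{proposition}

\begin{proof}
Let $F(N)$ be a $1$-Lipschitz function of $(A,X)$. The reflection map is $2$-Lipschitz for the uniform norm. In the notation of \eqref{eq:cell}, this gives $|D_xF|\le2T$ and $|D_xF-D_{x'}F|\le2|s-s'|+2|t\wedge T-t'\wedge T|$. So a fixed multiple of $F$ satisfies \eqref{eq:cell}, which is all that the upper bound in Proposition~\ref{prop:transfer} uses. Hence $W_\ep'\le C\|p^\ep-\bar\psi\|_*$. Each of the listed statements was derived from this inequality.
\end{proof}

\section{Extensions and Conclusions}\label{sec:gen}

\subsection{Two extensions}

The uniform rate does not require an intensity of product form.

\begin{proposition}
Let $Z$ be stationary, with marginal law $\pi$ and integrable strong mixing coefficients $\alpha(u)$. Let the arrival intensity be $\Psi(s,Z_{s/\ep})$, where $\Psi$ is measurable with values in $[0,K]$. Let the limiting queue have intensity $\bar p(s)=\int\Psi(s,z)\,\pi(\dd z)$. Then $\E W_\ep\le C\sqrt{\ep\log(1/\ep)}$ for all $\nu$ and all $\ep\le1/2$.
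\end{proposition}

\begin{proof}
Take $\la\equiv1$, $p^\ep(s)=\Psi(s,Z_{s/\ep})$ and $q^\ep=(p^\ep-\bar p)/\sqrt\ep$. The covariance of $p^\ep(s)$ and $p^\ep(s')$ is at most $4K^2\alpha(|s-s'|/\ep)$ in absolute value. So $\E\langle q^\ep,g\rangle^2\le C\|g\|_2^2$. Proposition~\ref{prop:transfer} applies with $p'=\bar p$, and the proof of Theorem~\ref{thm:rate}(i) is unchanged.
\end{proof}

For regular data the fluctuations need not be Brownian. This allows environments with long memory.

\begin{proposition}
Assume Hypothesis~\ref{h:reg}. Suppose that $\Delta_\ep/a_\ep$ converges in law in $C[0,T]$ to a process $Y$, for some positive numbers $a_\ep\to0$. Then $W_\ep/a_\ep$ converges in law to $\cJ(Y)$.
\end{proposition}

\begin{proof}
As $\ep\to0$, the right side of \eqref{eq:delta} converges in law to $C\|Y-Y^{(n)}\|_\infty$, which tends to zero as $n\to\infty$. So $W_\ep/a_\ep-\cJ(\Delta_\ep/a_\ep)\to0$ in probability. The claim follows because $\cJ$ is continuous.
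\end{proof}

\subsection{Conclusion and open questions}

In the environments of Remark~\ref{rem:ex}, replacing the queue by its homogenized version causes a quenched error of order $\sqrt\ep$ on path space, provided that the service laws are mildly regular in either of their two variables. Without regularity the mean error can be larger, but by no more than a factor $\sqrt{\log(1/\ep)}$. The tails of the service laws play no role on a finite horizon.

Several questions remain. The test \eqref{eq:test} does not decide between (A) and (B) when $V$ is in weak $L^1$ but not in $L^1$. For general kernels we have proved an almost sure rate only along $\ep=1/n$, and its optimality only in mean. Finally, all our results assume bounded intensities and a fixed horizon. Estimates with the correct dependence on $K$ would connect them with the heavy traffic regimes of \cite{LHTY2}.

\end{document}
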